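# Coherent Direct Binomial Regression for Right-Censored Competing Risks Data with Many Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct binomial regression treats each cause and each prediction horizon separately, so the fitted risks need not increase with time or sum to at most one. We study the model that results when these coherence requirements are imposed on all but a fraction $\epsilon\ge0$ of the population. The setting has fixed numbers of causes and horizons, a logit, probit or complementary log–log link, coefficients of bounded norm, independent censoring, and $p$ standardized covariates with any known sub-Gaussian law. We prove that at most one coefficient vector remains free, the rest of the model being confined to a set of small local entropy. None remains free with three or more causes, or with two under the complementary log–log link.

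For $p\to\infty$, $p=o(n)$ and $\epsilon\le1/n$, under positivity, margin and boundedness conditions, the local minimax risk has a transition at $p\min\{p,\log(1/\epsilon)\}\asymp n$. Well below it, coherence brings no first-order gain. Well above it, the risk is, up to $o(p/n)$, that of an oracle who knows everything but the free vector. For one cause and the complementary log–log link, this is the bound of the grouped Fine–Gray model. We also find the global minimax rate for the worst covariate law, up to logarithms, allowing heavy censoring and $p>n$. Finally, for $p\log n=o(n)$ the gain disappears when the covariate law is slightly uncertain.

## 1 Introduction

This paper concerns the prediction of several competing events at several horizons from many covariates, such as clinical variables and the basis scores of a wearable-device curve. Direct binomial regression (Scheike, Zhang and Gerds, 2008) links the cumulative incidence function (CIF) of one cause at one horizon to a linear predictor. Zheng et al. (2026) extended it to functional predictors, with a number of scores that grows as $o(n^{1/4})$. They close with three open issues:

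- the efficiency lost relative to the model of Fine and Gray (1999), especially under heavy censoring;
- the lack of a constrained framework in which the CIFs of different causes sum to at most one;
- the extension to high-dimensional covariates.

These issues have so far been studied in fixed dimension. Blanche, Holt and Scheike (2023) and Martinussen and Scheike (2023) treat efficiency at one horizon. Mao and Lin (2017) estimate transformation models for all causes jointly. Austin, Steyerberg and Putter (2021) and Bonneville, de Wreede and Putter (2024) show that separate Fine–Gray models can give total risks above one. Multinomial regression avoids this problem but changes the meaning of the coefficients (Zhou et al., 2026).

The closest theory concerns crossing quantile curves. In fixed dimension, removing crossings does not change the limit law when the true curves are strictly ordered (Bondell, Reich and Wang, 2010; Chernozhukov, Fernández-Val and Galichon, 2010). Szendrei, Bhattacharjee and Schaffer (2024) observed that non-crossing on a box is a fused lasso constraint. Sign constraints are also known to regularize high-dimensional regression (Meinshausen, 2013; Slawski and Hein, 2013). These arguments use an explicit convex constraint. None is available for a general covariate law, for the nonlinear constraint between causes, or when a few violations are tolerated.

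We show that the three issues have a common answer for every sub-Gaussian covariate law. Theorem 1 bounds the entropy of the coherent model. Theorem 2 gives the efficiency transition, with exact constants on both sides, when the covariate law is known and censoring is moderate. Theorem 3 gives rates under heavy censoring and for $p>n$. For example, if two causes both follow complementary log–log models exactly, with coefficients of bounded norm and moderate censoring, these coefficients can be estimated with squared error $O\{n^{-1/2}\log^2(e+p^2/n)\}$. No sparsity is assumed. The main tool is a coupling that makes a sub-Gaussian vector correlate with a random element of a given set while sharing little information with it.

Section 2 gives the model and the estimators. Section 3 contains the entropy bound and the efficiency theorem. Section 4 treats heavy censoring and an uncertain covariate law, and Section 5 discusses the results and their limits. Proofs are in the Appendix.

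## 2 Model and Estimation

### 2.1 A Coherent Direct Binomial Model

Let $T>0$ be the event time, $D$ its cause and $C$ the censoring time. We observe $n$ independent copies of $(T\wedge C,\ D\,I(T\le C),\ V)$, where $V=(1,X^\top)^\top\in\mathbb R^p$. The vector $X$ collects scalar covariates and retained functional scores.

Fix causes $1,\dots,K$ and horizons $0<t_1<\dots<t_J$, with $d=KJ\ge2$. Further causes may be present and are left unmodelled. The model is

$$
P(T\le t_j,\ D=k\mid X)=g(\gamma_{kj}^\top V),\qquad k\le K,\ j\le J. \tag{1}
$$

Here $g$ is the inverse logit, probit or complementary log–log link. Nothing is assumed about the timing of events between horizons.

We write $\gamma$ for the $d\times p$ array with rows $\gamma_{kj}^\top$, and identify it with a vector in $\mathbb R^d\otimes\mathbb R^p$. Thus $\eta=\gamma V\in\mathbb R^d$ is the vector of linear predictors. Norms are Euclidean unless marked otherwise. Let $\kappa\ge1$ be fixed.

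**Assumption 1.** $EX=0$, $\operatorname{Cov}(X)=I$, and $Ee^{u^\top X}\le e^{\kappa^2\|u\|^2/2}$ for all $u$.

**Assumption 2.** $\|\gamma\|\le\kappa$, and (1) holds outside an exceptional set of covariate values of probability at most $\epsilon$, where $0\le\epsilon\le1/n$.

**Assumption 3.** $C$ is independent of $(T,D,X)$, and $G(t)=P(C>t)$ is continuous on $[0,t_J]$ with $G(0)=1$. For a given $m\in[2,n]$,
$$
P(T>t_J)\ge1/\kappa,\qquad G(t_1)\ge1/\kappa,\qquad G(t_J)\ge m/(\kappa n).
$$

The coordinates of $X$ may be dependent, skewed or discrete. Under Assumption 1, $\|\gamma'-\gamma\|^2$ is the mean squared difference between the linear predictors. The number $m$ measures how many subjects are followed to the last horizon.

The coherent linear predictors and coefficient arrays are

$$
\mathcal H=\Big\{\eta:\ \eta_{k1}\le\dots\le\eta_{kJ}\ \text{for all }k,\ \ \sum_kg(\eta_{kJ})\le1\Big\},\qquad
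\Gamma_\epsilon=\{\gamma:\ P(\gamma V\notin\mathcal H)\le\epsilon\}.
$$

Assumption 2 implies $\gamma\in\Gamma_\epsilon$, and $\Gamma_\epsilon$ is closed by Fatou's lemma. Until Section 4.2 the law of $X$, and hence $\Gamma_\epsilon$, is known. When $\epsilon=0$, only its support is needed. Put $q=\log(1/\epsilon)$, with $q=\infty$ if $\epsilon=0$.

Define a subspace $\mathcal L\subset\mathbb R^d$, of dimension $r$, as follows.

| Modelled causes and link | $\mathcal L$ | $r$ |
|---|---|---|
| $K=1$, any of the three links | span of $\mathbf 1_J$ | 1 |
| $K=2$, logit or probit | span of $(\mathbf 1_J,-\mathbf 1_J)$ | 1 |
| $K=2$, complementary log–log | $\{0\}$ | 0 |
| $K\ge3$, any of the three links | $\{0\}$ | 0 |

In the second row, the constraint between causes reads $\eta_{1J}+\eta_{2J}\le0$. Hence $\mathcal H+\mathcal L=\mathcal H$ in every row, and $\Gamma_\epsilon$ is invariant under translation by $\mathcal L\otimes\mathbb R^p$. Let the columns of $A$ be an orthonormal basis of $\mathcal L\otimes\mathbb R^p$, and set $P_\perp=I-AA^\top$. Terms containing $A$ are zero when $r=0$.

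### 2.2 Estimation

Let $Y_{kj}=I(T\le t_j,D=k)$ and $\bar Y_j=1-\sum_kY_{kj}$. Define
$$
\pi_{kj}(\eta)=g(\eta_{kj})-g(\eta_{k,j-1}),\qquad S_j(\eta)=1-\sum_kg(\eta_{kj}),
$$
with $Y_{k0}=g(\eta_{k0})=0$. For $\eta$ in the interior of $\mathcal H$, the score of the $j$th interval is
$$
s_j(\eta)=\sum_k(Y_{kj}-Y_{k,j-1})\nabla\log\frac{\pi_{kj}}{S_{j-1}}+\bar Y_j\nabla\log\frac{S_j}{S_{j-1}}.
$$

We use the weights of Fine and Gray (1999):
$$
W_j=I(C\ge T\wedge t_j)\frac{G(t_j)}{G(T\wedge t_j)},\qquad \psi(\eta)=\sum_jW_js_j(\eta).
$$
The function $\psi$ depends only on the observed data and $G$. With $G_j=G(t_j)$ and $G_{J+1}=0$, put
$$
M(\eta)=\sum_{j=1}^J\Big\{G_j\sum_k\frac{\nabla\pi_{kj}\nabla\pi_{kj}^\top}{\pi_{kj}}+(G_j-G_{j+1})\frac{\nabla S_j\nabla S_j^\top}{S_j}\Big\}. \tag{2}
$$
This is the Fisher information for $\eta$ when the only events up to $t_J$ are modelled events at the horizons.

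For $a>0$, let $\mathcal H_a=\{\eta:\eta+[-a,a]^d\subset\mathcal H\}$. For $b\ge1$, choose a Lipschitz function $\chi_b:\mathbb R^d\to[0,1]$ that equals one on $\mathcal H_{1/b}\cap\{\|\eta\|\le b\}$ and has compact support in the interior of $\mathcal H$.

The following estimators are for moderate censoring, $m=n$. Split the sample into parts of sizes $n_0$, $n_0$ and $n_1=n-2n_0$, where $n_0=\lceil n/\min(p,n/p)^{1/4}\rceil$.

1. On the first part, compute the Nelson–Aalen estimator $\hat\Lambda$ of $\Lambda=-\log G$. Substituting $e^{-\hat\Lambda}$ for $G$ gives $\hat W_j\in[0,1]$, $\hat\psi$ and $\hat M$.

2. On the second part, obtain a pilot $\check\gamma$ by minimizing $\sum_i\hat W_{iJ}\|Y_i-g(\gamma'V_i)\|^2$. The minimum is over a maximal $\delta$-separated subset of $\{\|\gamma'\|\le\kappa\}$, with $\delta^2=3\kappa dp/n_0$.

3. Let $\mathbb P_n$ average over the third part, and let $\check\eta=\check\gamma V$. Let $\hat{\mathcal I}$ be $\mathbb P_n\{(\chi_b\hat M)(\check\eta)\otimes VV^\top\}$ with its eigenvalues truncated to $[1/b,b]$. The *unconstrained estimator* is
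$$
\hat\gamma=\check\gamma+\hat{\mathcal I}^{-1}\mathbb P_n\{(\chi_b\hat\psi)(\check\eta)\otimes V\}.
$$

4. The *coherent estimator* $\tilde\gamma$ minimizes $(\gamma'-\hat\gamma)^\top\hat{\mathcal I}(\gamma'-\hat\gamma)$ over $\gamma'\in\Gamma_\epsilon$.

## 3 Asymptotic Properties and Efficiency

### 3.1 The Size of the Coherent Model

The first result concerns the set $\Gamma_\epsilon$ alone. It does not require (1) to be true.

**Theorem 1.** *Let Assumption 1 hold, and let $0\le\epsilon<1$, $R\ge1$ and $0<\tau<1$. There is a constant $c_1=c_1(\kappa,K,J,R,\tau)$ with the following property. If $\|\gamma^0\|\le R$ and $c_1q^{-1/2}\le\rho\le R$, with $\rho>0$, then every $\tau\rho$-separated subset of*
$$
\{\gamma\in P_\perp\Gamma_\epsilon:\ \|\gamma-\gamma^0\|\le\rho\}
$$
*has log-cardinality at most $c_1\rho^{-2}\log^4(e+p\rho^2)$.*

Without coherence, the corresponding entropy has order $p$ at every radius. With coherence it is polylogarithmic in $p$ at fixed radii above $c_1q^{-1/2}$. It is $o(p)$ as soon as $\rho^2\min(p,q)\to\infty$.

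### 3.2 Efficiency

We study the minimax risk near a reference array $\gamma^0$. All of $p$, $\epsilon$, $G$, $\gamma^0$ and the law of $X$ may depend on $n$. The constants $\kappa$ and $a\in(0,1]$ are fixed.

**Assumption 4.** $m=n$ and $\|\gamma^0\|\le\kappa/2$. The event $\mathcal E=\{\gamma^0V\in\mathcal H_a\}$ satisfies $P(\mathcal E)\ge1-\epsilon/2$ and $E\{I_{\mathcal E}S_J(\gamma^0V)\}\ge2/\kappa$. If $q>p$, then $\|V\|\le\kappa\sqrt p$ almost surely.

The reference model thus satisfies every constraint with a fixed margin on $\mathcal E$. The bound on $\|V\|$ is used only for lower bounds.

Let $\mathcal N_n$ contain all laws that satisfy Assumptions 1–3, have the given covariate law and $G$, and satisfy $\|\gamma-\gamma^0\|\le(p/n)^{1/4}$. Let $\Pi$ be the projection onto any nonempty set of rows of $\gamma$. Define
$$
\mathcal R_n=\inf_{\bar\gamma}\sup_{\mathcal N_n}E\|\Pi(\bar\gamma-\gamma)\|^2,\qquad
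\mathcal I=E\{I_{\mathcal E}M(\gamma^0V)\otimes VV^\top\},
$$
$$
\mathcal B(\lambda)=\frac1n\operatorname{tr}\{\Pi(\mathcal I+\lambda P_\perp)^{-1}\},\qquad
\mathcal B(\infty)=\frac1n\operatorname{tr}\{\Pi A(A^\top\mathcal IA)^{-1}A^\top\}.
$$
The function $\mathcal B$ decreases to $\mathcal B(\infty)$. Its initial value $\mathcal B(0)\asymp p/n$ is the information bound with unrestricted coefficients. Its limit is the bound for an oracle who knows $P_\perp\gamma$.

**Theorem 2.** *Let Assumptions 1–4 hold, with $p\to\infty$ and $p/n\to0$. Put*
$$
\lambda_n=\frac{p\,\min\{p,\log(1/\epsilon)\}}{n},
$$
*and let $b=b_n\to\infty$ sufficiently slowly.*

*(i) If $\lambda_n\to0$, then $\mathcal R_n=\mathcal B(0)+o(p/n)$, and $\hat\gamma$ attains this risk.*

*(ii) If $\lambda_n\to\infty$, then $\mathcal R_n=\mathcal B(\infty)+o(p/n)$, and $\tilde\gamma$ attains this risk.*

*(iii) In all cases, $\mathcal R_n\ge\mathcal B(c_2\lambda_n)-o(p/n)$ for a constant $c_2$. When $\Pi=I$, the relation $\mathcal R_n=\mathcal B(\infty)+o(p/n)$ holds if and only if $\lambda_n\to\infty$.*

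In case (ii), inequalities that hold with a fixed margin are as informative, to first order, as exact knowledge of $(d-r)p$ parameters. The transition occurs at $p\asymp\sqrt n$ when $\epsilon=0$, and at $p\asymp n/\log n$ when $\epsilon$ is a power of $1/n$.

**Remark 1.** Let $K=1$. Freeing the $J$ intercepts changes $\mathcal B(\infty)$ by $O(1/n)$. So $\mathcal B(\infty)$ is, to first order, the bound for grouped data when the slopes do not depend on the horizon. This is the Fine–Gray model for the complementary log–log link and the proportional odds model for the logit link.

For either link, take zero slopes, equal interval probabilities and $\Pi$ the last horizon. As events become rare, (2) gives
$$
\mathcal B(0)/\mathcal B(\infty)\to J^{-2}\Big(\sum_jG_j\Big)\Big(\sum_jG_j^{-1}\Big).
$$
For $(G_1,\dots,G_5)=(0.9,0.7,0.5,0.3,0.1)$ the ratio is $1.79$.

## 4 Further Extensions

### 4.1 Heavy censoring and more covariates than subjects

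When $r=0$, Theorem 2(ii) says only that the risk is $o(p/n)$. The next result gives a rate, and also allows $m\ll n$ and $p>n$. For a given covariate law, let $\mathcal R_n^*$ be the minimax value of $E\|\bar\gamma-\gamma\|^2$ over all laws satisfying Assumptions 1–3. Put
$$
L_m=\log\Big(e+\frac{p^2}m\Big),\qquad
\Psi(x)=\min\Big\{1,\ \frac pm,\ \frac{rp}n+\frac1{\log(1/\epsilon)}+\frac x{\sqrt m}\Big\}.
$$

**Theorem 3.** *Let $p\ge5$, let $\kappa$ exceed a constant depending on $(g,K,J)$, and take $m=n$ if $J=1$. There are constants $c_3,c_4>0$, depending only on $(\kappa,g,K,J)$, such that for every known covariate law satisfying Assumption 1,*
$$
c_3\Psi(0)\le\mathcal R_n^*\le c_4\Psi(L_m^2).
$$
*If $X$ is uniform on $\{-1,1\}^{p-1}$, then also $\mathcal R_n^*\ge c_3\Psi(L_m^{1/2})$.*

Two consequences follow, both for $m\to\infty$.

- When $r=1$, all coefficients are consistently estimable if $p=o(n)$ and $\log^4p=o(m)$. The number of subjects followed to the last horizon can therefore be far smaller than the number of covariates.
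- When $r=0$, the condition $p=o(n)$ is unnecessary. A second complementary log–log model removes the term $p/n$ from the rate, whereas a second logistic model does not.

### 4.2 An uncertain covariate law

The gains depend on knowing where the model must hold. Take $\epsilon=n^{-2}$. Let $\mathcal N_n'$ consist of the members of $\mathcal N_n$, each conditioned on the complement of its exceptional set. Every law in $\mathcal N_n'$ satisfies (1) almost surely, and its covariate law is within total variation distance $n^{-2}$ of the given one.

**Corollary 1.** *Let Assumptions 1–4 hold with $\epsilon=n^{-2}$, and let $p\to\infty$ with $p\log n=o(n)$. The minimax risk over $\mathcal N_n'$ is $\mathcal B(0)+o(p/n)$.*

Suppose that Assumption 4 also holds with $\epsilon=0$, and that $\sqrt n\ll p\ll n/\log n$. The exact model then has risk $\mathcal B(\infty)$ under a known covariate law and $\mathcal B(0)$ over $\mathcal N_n'$, up to $o(p/n)$. In fixed dimension, knowing the covariate law does not change the information bound for regression coefficients.

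## 5 Discussion

The results can be read in two ways. If direct binomial models hold jointly on a known covariate domain, horizon-specific coefficients cost nothing to first order above the transition, and long-term risk can be learned from few long follow-ups. On the other hand, Theorem 1 applies to any coherent risk calculator of this form, whatever the truth. Enforcing coherence on the coefficients therefore removes most of the flexibility that motivates horizon-specific modelling. An analyst who expects many small effects that differ across causes or horizons should adjust the fitted probabilities or use another model.

Several restrictions remain. Censoring is independent of the covariates, and $K$ and $J$ are fixed. For functional predictors, (1) is assumed for the retained scores, so truncation bias is not treated. The estimators use finite nets and a projection that may be nonconvex, and we make no claim about computing time. We have not found the exact constant when $\lambda_n\asymp1$, and the worst-case bounds in Theorem 3 differ by a factor of at most $L_m^{3/2}$.

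## Appendix

The symbols $c$ and $\bar c$ denote small and large positive constants that may change between uses. They, and the constants in $\lesssim$, do not depend on $n$, $m$, $p$, $\epsilon$ or the law within the stated class.

### A.1 Standard results

For a finite set $\mathcal U$, let $w(\mathcal U)=E\max_{u\in\mathcal U}u^\top Z$, with $Z$ standard Gaussian. We write $\mathrm{MI}$ for mutual information.

**(T1)** If $Ee^{u^\top X}\le e^{\kappa^2\|u\|^2/2}$ for all $u$, then $E\max_{u\in\mathcal U}u^\top X\le\bar c\kappa\,w(\mathcal U)$, with a universal constant (Talagrand, 1987; Vershynin, 2018, Section 8.6).

**(T2)** If $\mathcal U$ is $\delta$-separated, then $w(\mathcal U)\ge c\delta\sqrt{\log|\mathcal U|}$ (Sudakov's inequality; Vershynin, 2018, Section 7.4).

**(T3)** The Markov kernel $z\mapsto N\{\theta z,(1-\theta^2)I\}$ multiplies relative entropy with respect to $N(0,I)$ by at most $\theta^2$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Also, by the Donsker–Varadhan inequality, $Ef(U,X)\le\mathrm{MI}(U;X)+\log E'e^{f(U,X)}$, where $E'$ refers to the product of the marginal laws.

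**(T4)** A polynomial of degree $N$ bounded by $1$ on $[-s,s]$ has derivative at most $N/\sqrt{s^2-x^2}$ in absolute value at $x\in(-s,s)$ (Bernstein's inequality).

**(T5)** In a smooth model with information $\mathcal I_h$ per observation, and a smooth prior that vanishes on the boundary of a box and has information $\mathcal J$, the Bayes mean squared error matrix dominates $(nE\mathcal I_h+\mathcal J)^{-1}$ (van Trees' inequality; see Gill and Levit, 1995). The *cosine prior* $s^{-1}\cos^2\{\pi x/(2s)\}$ on $[-s,s]$ has information $\pi^2/s^2$.

For a random vector $f\in\mathbb R^d$ and a random $d\times d$ matrix $F$, Bessel's and the Cauchy–Schwarz inequalities give
$$
\|E(f\otimes V)\|\le(E\|f\|^2)^{1/2},\qquad
\|E(F\otimes VV^\top)\|_{\rm op}\lesssim(E\|F\|^2)^{1/2}. \tag{A.1}
$$

### A.2 A coupling lemma

Step 1 below uses a tensorization idea of J. Liu, as applied by van Handel (2025). Step 3 adapts the polynomial argument behind Pisier's logarithmic bound on the $K$-convexity constant (Pisier, 1989). Mendelson, Milman and Paouris (2019) study related minorations for log-concave vectors. Here we also need to avoid symmetry assumptions and to control mutual information.

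**Lemma A.1.** *Let $X$ satisfy Assumption 1. Let $\mathcal U\subset\mathbb R^{p-1}$ be a finite set of at least two vectors, each of norm at most $\rho$. Put $w=w(\mathcal U)$ and $L=\log(e+\rho\sqrt p/w)$. There is $c=c(\kappa)>0$ such that, for every $0<\theta\le c/L^2$, some random $U\in\mathcal U$ can be coupled with $X$ so that*
$$
E\,U^\top X\ge c\,\theta w,\qquad \mathrm{MI}(U;X)\le\theta^2\log|\mathcal U|.
$$

*Proof.* Let $v(z)$ maximize $u^\top z$ over $\mathcal U$, and put $B=E\{v(Z)Z^\top\}$. Then $\operatorname{tr}B=w$, and $Bz$ is the first Hermite component of $v$.

*Step 1: coupling $X$ with a Gaussian vector.* For laws $\mu,\nu$ with finite second moments, let $\mathcal W(\mu,\nu)$ be the largest expected inner product over their couplings. It is Lipschitz in each argument for the quadratic Wasserstein distance, with constant the root second moment of the other argument.

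Let $\nu$ be the law of $B^\top X$. Choose points $y_1,y_2,\dots$ whose empirical laws converge to $\nu$ in that distance. Let $\mathcal S_N$ be the set of all permutations of $(y_1,\dots,y_N)$. By Birkhoff's theorem, $N^{-1}\max_{y\in\mathcal S_N}\sum_ix_i^\top y_i$ equals $\mathcal W$ at the two empirical laws. If the $x_i$ are drawn independently from $\mu$, its expectation therefore tends to $\mathcal W(\mu,\nu)$.

A stack of $N$ independent copies of $X$ satisfies the hypothesis of (T1) with the same $\kappa$. Applying (T1) to $\mathcal S_N$ and letting $N\to\infty$ gives
$$
w=E\,X^\top B^\top X\le\mathcal W(P_X,\nu)\le\bar c\kappa\,\mathcal W(P_Z,\nu).
$$
Couple $Z$ optimally with $B^\top X$, and draw $X$ from its conditional law given $B^\top X$. This gives a coupling with $E(BZ)^\top X\ge c_0w$, where $c_0=c_0(\kappa)>0$.

*Step 2: adding noise.* Let $Z'$ be standard Gaussian and independent of $(Z,X)$. For $|\theta|\le1$, put
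$$
Z_\theta=\theta Z+\sqrt{1-\theta^2}\,Z',\qquad U_\theta=v(Z_\theta),\qquad \phi(\theta)=E\,U_\theta^\top X.
$$
The variables $U_\theta$ and $X$ are independent given $Z$. The law of $Z$ given $Z_\theta$ is the kernel in (T3). Hence
$$
\mathrm{MI}(U_\theta;X)\le\mathrm{MI}(U_\theta;Z)\le\theta^2\,\mathrm{MI}(U_\theta;Z_\theta)\le\theta^2\log|\mathcal U|.
$$

*Step 3: isolating the linear term.* Expand $v(Z)$ and $E(X\mid Z)$ in Hermite polynomials. Since $EX=0$,
$$
\phi(\theta)=\sum_{i\ge1}a_i\theta^i,\qquad a_1=E(BZ)^\top X\ge c_0w,\qquad\sum_i|a_i|\le\rho\sqrt p,
$$
the last bound by Cauchy–Schwarz. Because $U_\theta\in\mathcal U$, (T1) applied to $X$ and $-X$ also gives $|\phi|\lesssim w$ on $[-1,1]$.

Let $N=\lceil\log_2(e+\rho\sqrt p/w)\rceil\le3L$, and let $\phi_N$ be the series truncated at degree $N$. For $|\theta|\le1/2$,
$$
|\phi(\theta)-\phi_N(\theta)|\le\rho\sqrt p\,|\theta|^{N+1}\le2\theta^2w.
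$$
Thus $|\phi_N|\lesssim w$ on $[-1/2,1/2]$. Two applications of (T4) give $|\phi_N''|\lesssim L^2w$ on $[-1/8,1/8]$. Consequently $\phi(\theta)\ge c_0\theta w-\bar cL^2\theta^2w$ for $0\le\theta\le1/8$. Take $U=U_\theta$ with $\theta\le c/L^2$. ∎

### A.3 Proof of Theorem 1

*Step 1: consequences of coherence.* We construct a finite set of vectors $\ell\in\mathbb R^d$, of norm at most $\sqrt2$, that spans $\mathcal L^\perp$ and satisfies
$$
\ell^\top\eta\le\log(1+\|\eta\|)\qquad\text{for all }\eta\in\mathcal H. \tag{A.2}
$$
Let $e_{kj}$ be the coordinate vectors. Always include $e_{k,j-1}-e_{kj}$ for $j\ge2$. If $K\ge2$, add the following vectors.

- For the logit and probit links, add $e_{kJ}+e_{lJ}$ for $k\ne l$. Symmetry of $g$ gives $\eta_{kJ}+\eta_{lJ}\le0$ on $\mathcal H$. When $K\ge3$, the span of these vectors contains every $e_{kJ}$.
- For the complementary log–log link, add every $e_{kJ}$. On $\mathcal H$, for $l\ne k$,
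$$
\exp(-e^{\eta_{kJ}})\ge g(\eta_{lJ})\ge(1+e^{-\eta_{lJ}})^{-1},
$$
so $e^{\eta_{kJ}}\le1+|\eta_{lJ}|$.

In each row of the table the span is $\mathcal L^\perp$.

*Step 2: reduction to one vector $\ell$.* Let $\mathcal T$ be the set in the theorem. Translation invariance gives $\mathcal T\subset\Gamma_\epsilon$. For $\gamma,\gamma'\in\mathcal T$ we have $\|\gamma-\gamma'\|\lesssim\max_\ell\|\ell^\top(\gamma-\gamma')\|$.

Let $\mathcal T_\ell\subset\mathbb R^{p-1}$ consist of the slope parts of $\ell^\top(\gamma-\gamma^0)$ for $\gamma\in\mathcal T$. The intercept parts lie in an interval of length at most $3\rho$, so they add only a constant to the entropy at scale $c\tau\rho$. This constant is absorbed because $\rho\le R$. Taking products of covers, it suffices to bound $H=\log|\mathcal U|$ for a $\tau'\rho$-separated set $\mathcal U\subset\mathcal T_\ell$, where $\tau'=c\tau$. We may assume $H\ge\rho^{-2}$.

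By (T2), $w(\mathcal U)\gtrsim\rho\sqrt H$. The quantity $L$ in Lemma A.1, applied with radius $\sqrt2\rho$, therefore satisfies
$$
L\lesssim\log(e+p/H)\le\log(e+p\rho^2). \tag{A.3}
$$

*Step 3: a large packing contradicts coherence.* Let $y\ge1$ be a constant, chosen below. Suppose that $\theta=y/(\rho\sqrt H)$ is admissible in Lemma A.1. The lemma then gives a coupling with
$$
E\,U^\top X\ge cy,\qquad\mathrm{MI}(U;X)\le y^2/\rho^2.
$$

For each $u\in\mathcal U$, select an array $\gamma(u)\in\mathcal T$ that produces it. Put $\eta=\gamma(U)V$, $\eta^0=\gamma^0V$ and $\Delta=\eta-\eta^0$. Under the product of the marginal laws of $U$ and $X$, the event $\{\eta\notin\mathcal H\}$ has probability at most $e^{-q}$, and $E'\exp(c\|\Delta\|^2/\rho^2)\le2$. Apply the second part of (T3) to $qI(\eta\notin\mathcal H)$ and to $c\|\Delta\|^2/\rho^2$. Under the coupling,
$$
P(\eta\notin\mathcal H)\le\frac{\rho^2+y^2}{\rho^2q},\qquad E\|\Delta\|^2\lesssim\rho^2+y^2.
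$$
If $\epsilon=0$, the first probability is zero because $\mathcal U$ is finite.

By (A.2),
$$
\ell^\top\Delta\le\log(1+\|\eta^0\|+\|\Delta\|)+\sqrt2\|\eta^0\|+\sqrt2\|\Delta\|\,I(\eta\notin\mathcal H).
$$
Moreover, $\ell^\top\Delta\ge U^\top X-\sqrt2\rho$. The coupling preserves the law of $X$, so $E\|\eta^0\|\le R$. Taking expectations and using the Jensen and Cauchy–Schwarz inequalities gives
$$
y\le\bar c\log(e+y)+\bar c\,\frac{R^2+y^2}{\rho\sqrt q},
$$
where $\bar c$ does not depend on $y$.

Choose $y$ with $y>\bar c\log(e+y)+1$, and then $c_1\ge\bar c(R^2+y^2)$. Since $\rho\sqrt q\ge c_1$, the last display is false. So $\theta$ is not admissible, which means $H\lesssim L^4/\rho^2$. Now use (A.3) and enlarge $c_1$. ∎

### A.4 Preliminary estimators

Suppose that $\hat\Lambda$ is computed from $n'$ subjects, and put $\omega_j=1\wedge\sup_{t\le t_j}|\hat\Lambda(t)-\Lambda(t)|$. Then
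$$
|\hat W_j-W_j|\le2\omega_j,\qquad E\omega_j^2\lesssim1/(n'G_j). \tag{A.4}
$$
The first bound is immediate. For the second, the number at risk $N(t)$ is binomial with mean at least $n'G(t)/\kappa$. The Nelson–Aalen martingale therefore has variance
$$
E\int_0^{t_j}\frac{I\{N(t)>0\}}{N(t)}\,d\Lambda(t)\le\int_0^{t_j}\frac{2\kappa}{n'G}\,d\Lambda\le\frac{2\kappa}{n'G_j}.
$$
Apply Doob's inequality and $P\{N(t_j)=0\}\le e^{-n'G_j/\kappa}$.

The next lemma is the usual local entropy argument of Le Cam and Birgé, with estimated weights. In it, $\gamma$ and $Y$ may be restricted to any set of rows with horizons at most $t_j$.

**Lemma A.2.** *Let Assumptions 1–3 hold, and let $\Theta$ be a nonempty set of arrays of norm $O(1)$. Let $N\le n'G_j$ and $N\delta^2\ge1$. Suppose that, for every $\rho\ge\delta$, each $\rho/4$-separated subset of $\Theta$ lying in a ball of radius $\rho$ centred in $\Theta$ has at most $e^{N\delta^2}$ points.*

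*Let $\check\gamma$ minimize $\sum_i\hat W_{ij}\|Y_i-g(\gamma'V_i)\|^2$ over a maximal $\delta$-separated subset of $\Theta$, using $n'$ subjects independent of $\hat\Lambda$ and $\Theta$. Conditionally on $\hat\Lambda$ and $\Theta$,*
$$
(E\|\check\gamma-\gamma\|^4)^{1/4}\lesssim\beta:=\delta+\operatorname{dist}(\gamma,\Theta)+\sqrt\epsilon+\omega_j.
$$

*Proof.* By boundedness we may assume $\omega_j<1$. Then $E(\hat W_j\mid T,D,X)=G_je^{z}$ with $|z|\le2\omega_j$.

Let $\gamma^*$ be the net point nearest to $\gamma$, and let $\gamma'$ be a net point at distance $x$ from $\gamma^*$. The derivative $g'$ is bounded, and is bounded below on compact sets. Restricting to the event that both linear predictors are bounded by a large constant, and using (A.1), gives $E\|g(\gamma'V)-g(\gamma^*V)\|^2\asymp x^2$.

Let $f$ be the loss of one subject at $\gamma'$ minus the loss at $\gamma^*$. Expanding the square gives
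$$
|f|\lesssim1,\qquad Ef^2\lesssim G_jx^2,\qquad Ef\ge G_j(cx^2-\bar c\beta x).
$$
When $x$ exceeds a large multiple of $\beta$, Bernstein's exponential inequality yields $P(\sum_if_i\le0)\le e^{-cNx^2}$.

Applying the entropy hypothesis $i+1$ times covers the part of $\Theta$ within $4^i\delta$ of $\gamma^*$ by $e^{(i+1)N\delta^2}$ balls of radius $\delta/4$. Each ball contains at most one net point. Summing over the shells $4^{i-1}\delta<x\le4^i\delta$ gives
$$
P(\|\check\gamma-\gamma^*\|>x)\lesssim e^{-cNx^2}\qquad(x\ge\bar c\beta).
$$
Integrate this bound, using $N^{-1/2}\le\delta$. ∎

For a ball in dimension $dp$, the entropy hypothesis holds when $N\delta^2\ge dp\log9$.

### A.5 Proof of Theorem 2

*Step 1: bounds on the information.* Since $g'$ is bounded and Lipschitz, $|g(x\pm a)-g(x)|\ge c_ag'(x)^2$. On $\mathcal H_a$, each of $\pi_{kj}$ and $S_j$ is at least such an increment in every coordinate on which it depends. Hence $M$ is bounded on $\mathcal H_a$, uniformly in $G$, for each $a>0$.

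When $G_J\ge1/\kappa$, $M$ is also uniformly positive definite on compact subsets of the interior of $\mathcal H$, because the vectors $\nabla\pi_{kj}$ span $\mathbb R^d$. With (A.1), this gives $cI\preceq\mathcal I\preceq\bar cI$ for large $n$.

Fix a large $b$. In Steps 1–3, constants in $\lesssim$ and $O(\cdot)$ may depend on $b$, and all bounds are uniform over $\mathcal N_n$. Write $\eta=\gamma V$ and
$$
\mathcal I_b=E\{(\chi_bM)(\eta)\otimes VV^\top\}.
$$
The function $\chi_bM$ is bounded and Lipschitz, $\|\gamma-\gamma^0\|\to0$, and $P(\|\gamma^0V\|>b)\le\kappa^2/b^2$. So (A.1) gives
$$
\limsup_n\|\mathcal I_b-\mathcal I\|_{\rm op}\le\bar c/b, \tag{A.5}
$$
with $\bar c$ independent of $b$. In particular, the spectrum of $\mathcal I_b$ eventually lies in $[1/b,b]$.

*Step 2: the unconstrained estimator.* Write $o_2$ for any random vector whose mean squared norm is $o(p/n)$. Put $\Delta=\|\check\gamma-\gamma\|$ and $\omega=\omega_J$. By (A.4), Lemma A.2 and the choice of $n_0$,
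$$
E\omega^2+E\Delta^4\lesssim n_0^{-1}+(p/n_0)^2=o(p/n). \tag{A.6}
$$

Consider the experiment that reveals the last horizon not exceeding $C$, together with all $Y_{kj}$ up to that horizon. Its score is $s(\eta)=\sum_jI(C\ge t_j)s_j(\eta)$, and its information is $M(\eta)$. We have
$$
W_j=P(C\ge t_j\mid T,D,X,T\wedge C),
$$
so $\psi$ is a conditional expectation of $s$. Outside the exceptional set, it follows that
$$
E\{(\chi_b\psi)(\eta)(\chi_b\psi)(\eta)^\top\mid X\}\preceq(\chi_bM)(\eta). \tag{A.7}
$$
The cell probabilities of this experiment are affine in $g(\eta)$, and $g''$ is bounded. Expanding them about any $\eta'$ gives, again outside the exceptional set,
$$
E\{(\chi_b\psi)(\eta')\mid X\}=(\chi_bM)(\eta')(\eta-\eta')+O(\|\eta-\eta'\|^2). \tag{A.8}
$$

Let $\varphi=(\chi_b\psi)(\eta)$ and $\check\varphi=(\chi_b\hat\psi)(\check\eta)$. Both are bounded, and $\|\check\varphi-\varphi\|\lesssim\|\check\eta-\eta\|+\omega$. Condition on the first two subsamples. By (A.1) and (A.8),
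$$
E(\check\varphi\otimes V)=\mathcal I_b(\gamma-\check\gamma)+O(\Delta^2+\omega+\sqrt\epsilon).
$$
A variance calculation, using $E\|V\|^4\lesssim p^2$, gives
$$
E\|(\mathbb P_n-E)\{(\check\varphi-\varphi)\otimes V\}\|^2\lesssim(p/n)(\Delta^2+\omega^2).
$$
Put $\xi=(\mathbb P_n-E)(\varphi\otimes V)$. By (A.6) and $\epsilon\le1/n$,
$$
\mathbb P_n(\check\varphi\otimes V)=\xi+\mathcal I_b(\gamma-\check\gamma)+o_2.
$$
The vector $\xi$ is sub-Gaussian with parameter $O(n^{-1/2})$, so $E\|\xi\|^4\lesssim(p/n)^2$. By (A.7) and (A.1), $n_1\operatorname{Cov}(\xi)\preceq\mathcal I_b+o(1)I$.

Each quadratic form of the untruncated $\hat{\mathcal I}$ is, conditionally, an average of sub-exponential variables. Bernstein's exponential inequality over a $1/4$-net of the unit sphere controls its fluctuation, and (A.1) controls its mean. Thus
$$
E\|\hat{\mathcal I}-\mathcal I_b\|_{\rm op}^4\lesssim(p/n)^2+E\Delta^4+E\omega^4=o(p/n).
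$$
By Weyl's inequality, truncating the eigenvalues at most doubles this operator norm. The Cauchy–Schwarz inequality now gives
$$
\hat\gamma-\gamma=\hat{\mathcal I}^{-1}\{\xi+(\mathcal I_b-\hat{\mathcal I})(\gamma-\check\gamma)+o_2\}=\mathcal I_b^{-1}\xi+o_2. \tag{A.9}
$$
With (A.5), the risk of $\hat\gamma$ is at most $\mathcal B(0)+\{\bar c/b+o(1)\}p/n$.

*Step 3: the coherent estimator when $\lambda_n\to\infty$.* Put
$$
\hat Q=\hat{\mathcal I}-\hat{\mathcal I}A(A^\top\hat{\mathcal I}A)^{-1}A^\top\hat{\mathcal I},
$$
and define $Q$ in the same way from $\mathcal I_b$. Then
$$
z^\top\hat Qz=\min_h(z+Ah)^\top\hat{\mathcal I}(z+Ah)\ge\|P_\perp z\|^2/b.
$$
By translation invariance of $\Gamma_\epsilon$, the estimator $\tilde\gamma$ also minimizes the $\hat Q$-distance to $\hat\gamma$, and
$$
A^\top\hat{\mathcal I}(\tilde\gamma-\hat\gamma)=0. \tag{A.10}
$$

Let $u=P_\perp(\tilde\gamma-\gamma)$ and $\zeta=Q\mathcal I_b^{-1}\xi$. Comparing $\tilde\gamma$ with $\gamma\in\Gamma_\epsilon$ and using (A.9) gives
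$$
\|u\|^2\le2b\,u^\top\hat Q(\hat\gamma-\gamma)=2b\,u^\top(\zeta+o_2). \tag{A.11}
$$

Fix $H>1$ and $\tau\in(0,1)$, and let $\rho=H\sqrt{p/n}$. Both $\rho^2q$ and $\rho^2p$ tend to infinity. By Theorem 1 with centre $P_\perp\gamma$, the possible values of $u$ with $\|u\|\le\rho$ have a nonrandom $\tau\rho$-net of log-cardinality $o(p)$. The sub-Gaussian maximal inequality and (A.11) yield
$$
E\{\|u\|^2I(\|u\|\le\rho)\}\lesssim H\{\tau+o(1)\}p/n.
$$
Also, (A.11) implies $\|u\|\le2b\|\zeta+o_2\|$. Hence $P(\|u\|>\rho)\lesssim H^{-2}$, and the fourth-moment bound on $\zeta$ gives
$$
E\{\|u\|^2I(\|u\|>\rho)\}\lesssim\{H^{-1}+o(1)\}p/n.
$$
Letting $\tau\to0$ and then $H\to\infty$ shows that $u=o_2$.

Write $\tilde\gamma-\gamma=u+Ah$ and solve (A.10) for $h$. With (A.9),
$$
\tilde\gamma-\gamma=A(A^\top\mathcal I_bA)^{-1}A^\top\xi+o_2.
$$
The risk of $\tilde\gamma$ is therefore at most $\mathcal B(\infty)+\{\bar c/b+o(1)\}p/n$. A diagonal choice of $b_n\to\infty$ removes the term $\bar c/b$ here and in Step 2.

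*Step 4: the lower bound.* Let $\sigma$ be a smooth function with $\sigma(x)=x$ for $|x|\le a/4$, $|\sigma|\le a/2$ and $|\sigma'|\le1$. Apply it coordinatewise. For an array $h$, define
$$
\eta_h=\gamma^0V+(h-P_\perp h)V+\sigma\{(P_\perp h)V\}.
$$
On $\mathcal E$ we have $\eta_h\in\mathcal H_{a/2}$. There, give $(T,D)=(t_j,k)$ probability $\pi_{kj}(\eta_h)$, and put the remaining mass at $(t_J+1,1)$. Off $\mathcal E$, put all mass at $(t_J+1,1)$.

This law satisfies (1) with $\gamma=\gamma^0+h$ wherever $\mathcal E$ occurs and $\|(P_\perp h)V\|_\infty\le a/4$. Suppose that
$$
\|P_\perp h\|^2\le c/\min(p,q) \tag{A.12}
$$
with $c$ small. If $q\le p$, the sub-Gaussian tail bound gives $P\{\|(P_\perp h)V\|_\infty>a/4\}\le\epsilon/2$. If $q>p$, the bound on $\|V\|$ makes this probability zero. In both cases the exceptional set has probability at most $\epsilon$.

Fix $H>1$, and choose an orthonormal basis adapted to $P_\perp$. Give the coordinates of $h$ independent cosine priors. Their half-widths are $H/\sqrt n$ in the kernel of $P_\perp$, and
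$$
\min\big[H/\sqrt n,\ c\{p\min(p,q)\}^{-1/2}\big]
$$
in its range. Then (A.12) holds and $\|h\|\le H\sqrt{dp/n}$. By Assumption 4, all these laws belong to $\mathcal N_n$ for large $n$. The prior information is at most $n(\pi^2H^{-2}I+c_2\lambda_nP_\perp)$, with $c_2$ independent of $H$.

The information in one observation is
$$
E[I_{\mathcal E}\{F_h^\top M(\eta_h)F_h\}\otimes VV^\top],
$$
where $F_h$ is a bounded $d\times d$ matrix that equals the identity when $\|(P_\perp h)V\|_\infty\le a/4$. The matrix $M$ is bounded on $\mathcal H_{a/2}$ and uniformly continuous on its bounded subsets. By (A.1), this information differs from $\mathcal I$ by $o(1)$ in operator norm, uniformly over the prior. Since $\mathcal I\succeq cI$, (T5) gives
$$
\mathcal R_n\ge\mathcal B(c_2\lambda_n)/\{1+\bar cH^{-2}+o(1)\}.
$$

Letting $H\to\infty$ proves the inequality in (iii). It also completes (i) and (ii), because $\mathcal B(\lambda)\ge\mathcal B(0)/(1+\bar c\lambda)$ and $\mathcal B(\lambda)\ge\mathcal B(\infty)$.

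Finally, let $\Pi=I$. For a unit vector $z$ in the range of $P_\perp$, Jensen's inequality gives $z^\top(\mathcal I+sP_\perp)^{-2}z\ge(\bar c+s)^{-2}$. Therefore
$$
\mathcal B(\lambda)-\mathcal B(\infty)=\frac1n\int_\lambda^\infty\operatorname{tr}\{P_\perp(\mathcal I+sP_\perp)^{-2}\}\,ds\ge\frac{(d-r)p}{n(\bar c+\lambda)}.
$$
Since $d-r\ge1$, the risk exceeds $\mathcal B(\infty)$ by a multiple of $p/n$ along any subsequence on which $\lambda_n$ is bounded. ∎

### A.6 Proof of Theorem 3

*Upper bound.* The zero estimator has risk at most $\kappa^2$, so we may assume that $m$ is large. Split the sample into three nearly equal parts, and compute $\hat\Lambda$ on the first. Lemma A.2 on the ball of radius $\kappa$, with $j=J$ and $N\asymp m$, gives risk $O(p/m)$ by (A.4). It remains to attain the third term in $\Psi$.

If $r=0$, take $\Theta=\{\gamma'\in\Gamma_\epsilon:\|\gamma'\|\le\kappa\}$.

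If $r=1$, apply Lemma A.2 on the second part to the row $(1,1)$, with $j=1$ and $N\asymp n$. This gives a bounded estimator with $E\|\check\gamma_{11}-\gamma_{11}\|^2\lesssim p/n$. For a large constant $\bar c$, take
$$
\Theta=\{\gamma'\in\Gamma_\epsilon:\ \gamma'_{11}=\check\gamma_{11},\ \|\gamma'\|\le\bar c\}.
$$
Let $z$ span $\mathcal L$, with $z_{11}=1$. The array $\gamma+z\otimes(\check\gamma_{11}-\gamma_{11})$ lies in $\Theta$.

In both cases $E\operatorname{dist}^2(\gamma,\Theta)\lesssim rp/n$, and $\|\gamma'-\gamma''\|\asymp\|P_\perp(\gamma'-\gamma'')\|$ on $\Theta$. Theorem 1 therefore bounds the local entropy of $\Theta$ at each radius $\rho\ge c_1q^{-1/2}$ by a multiple of $\rho^{-2}\log^4(e+p\rho^2)$.

This function of $\rho$ is decreasing up to a constant factor. At $\rho^2=L_m^2/\sqrt m$ it is $O(\sqrt m\,L_m^2)$. So the hypothesis of Lemma A.2 holds with $j=J$, $N\asymp m$ and
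$$
\delta^2=\bar c\,(q^{-1}+L_m^2/\sqrt m).
$$
Apply the lemma on the third part. Since $\epsilon+E\omega_J^2\lesssim1/m$, the risk is $O(rp/n+\delta^2)$.

*Lower bounds.* Let $\gamma^0$ have zero slopes and intercepts $g^{-1}\{j/(2KJ)\}$. Its linear predictor lies in $\mathcal H_a$ for some $a=a(g,K,J)$. Place events at the horizons, as in Step 4 of Section A.5. Choose a continuous $G$ with $G_J=m/n$ and, if $J\ge2$, $G_{J-1}=1$. For large $\kappa$, the three families below satisfy Assumptions 2 and 3.

(a) If $r=1$, perturb $\gamma^0$ within the range of $A$, using cosine priors of half-width $c/\sqrt{\max(n,p)}$. The linear predictor stays in $\mathcal H_a$, so the sample information is $O(n)$. By (T5), $\mathcal R_n^*\gtrsim\min(1,p/n)$.

(b) If $\epsilon>0$, add $\sigma(h^\top V)$ to the coordinate $\eta_{1J}$ only. Use cosine priors of half-width $c/\sqrt{\max(m,pq)}$ for $h\in\mathbb R^p$. Then $\|h\|^2\le c^2/q$, so the exceptional set has probability at most $\epsilon$. Only $\pi_{1J}$ and $S_J$ depend on $h$, and both have weight $G_J$ in (2). The sample information is thus $O(m)$, and (T5) gives $\mathcal R_n^*\gtrsim\min(p/m,1/q)$.

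Together, (a) and (b) give $\mathcal R_n^*\gtrsim\Psi(0)$.

(c) Let $X$ be uniform on $\{-1,1\}^{p'}$, where $p'=p-1$. Add $h^\top X$ to $\eta_{1J}$, with $\|h\|_1\le a/4$. The model then holds everywhere, and the Kullback–Leibler divergence between two such samples is $O(m\|h-h'\|^2)$.

We use the standard construction for $\ell_1$ balls. For $1\le s\le p'/4$, there is a family of $s$-element subsets of $\{1,\dots,p'\}$ with pairwise symmetric differences larger than $s/2$ and log-cardinality at least $cs\log(p'/s)$ (Massart, 2007, Lemma 4.10). Let $h$ equal $x$ on one of these subsets and zero elsewhere, where
$$
x^2=c\min\{s^{-2},\ \log(p'/s)/m\}.
$$
Birgé's form of Fano's inequality (Massart, 2007, Chapter 2) gives
$$
\mathcal R_n^*\gtrsim\min\{1/s,\ s\log(p'/s)/m\}.
$$

There are three cases.

- If $p'^2\le m$, take $s=\lfloor p'/4\rfloor$. The bound has order $p/m$.
- If $p'^2>m\ge16L_m$, take $s=\lfloor\sqrt{m/L_m}/4\rfloor$. Then $\log(p'/s)\gtrsim L_m$, and the bound has order $\sqrt{L_m/m}$.
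- Otherwise, take $s=1$. Here $m<16L_m\lesssim\log p'$, so the bound is a constant.

Thus $\mathcal R_n^*\gtrsim\min(1,p/m,\sqrt{L_m/m})$. Combining this with (a) and (b) proves the last claim. ∎

### A.7 Proof of Corollary 1

With $\epsilon=n^{-2}$ we have $\lambda_n\le2p\log n/n\to0$, so Theorem 2(i) applies to $\mathcal N_n$. Corresponding members of $\mathcal N_n$ and $\mathcal N_n'$ have the same $\gamma$, and their sample laws differ by at most $1/n$ in total variation. Projecting an estimator onto $\{\|\Pi\gamma'\|\le\kappa\}$ does not increase its loss, so the loss may be taken to be bounded. The two minimax risks therefore differ by $O(1/n)=o(p/n)$. ∎
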